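\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{SUBLINEAR COMPRESSIVE SENSING WITH $k+1$ MEASUREMENTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real vector with $k$ nonzero entries requires $k$ linear measurements even when its support is known. When the support is unknown, exhaustive search succeeds with $k+1$ measurements, while the fast algebraic and sparse-graph decoders use at least $2k$. This paper attains $k+1$ in sublinear time. If the dynamic range of the $n$-dimensional signal is polynomial in $n$, the proposed decoder takes $O(k^{1.19})$ arithmetic operations and needs each measurement to only $O(\log n\log k)$ bits. A second design allows arbitrary amplitudes and takes $O(k^4\log n)$ operations. In the absence of noise, it recovers any given $k$-sparse real vector with probability arbitrarily close to one. Both designs superimpose sparse-graph sketches at unequal powers and remove decoded entries by projection. A converse shows that a polynomial signal-to-noise ratio cannot suffice for so few measurements.
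\end{abstract}

\section{Introduction}

How many linear measurements does a fast algorithm need in order to recover a $k$-sparse vector in $\mathbb R^n$? If computation is free, $k+1$ random measurements determine any given such vector with probability one~\cite{baron}. Convex programming uses $O(k\log(n/k))$ measurements~\cite{candes,donoho}. Decoders of the Prony or Reed--Solomon type use $2k$~\cite{akcakaya}.

Designs based on low-density parity-check (LDPC) codes hash the signal into bins and peel off its entries in sublinear time~\cite{pawar,bakshi}. Li et al.~\cite{li} reach $(2+\epsilon)k$ noiseless measurements in $O(k)$ time. The factor two arises because each entry is read from a bin that must reveal both its value and its index. Chen and Guo~\cite{chen} place a subcode in every bin and treat continuous amplitudes at constant signal-to-noise ratio (SNR), with $O(k\log^2n)$ measurements. Their error propagation graph tracks the residual that remains whenever an estimated real value is subtracted. Price~\cite{price} analyzes the same effect when the support is known.

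Fewer measurements have been obtained under additional assumptions. For $k$ proportional to $n$ and a known signal distribution, spatial coupling~\cite{krzakala,djm} approaches the Wu--Verd\'u limit~\cite{wu} with $k+o(n)$ measurements. Fletcher, Rangan and Goyal~\cite{fletcher} combine an exponential power profile with sequential projection, assuming that the conditional powers of the entries are known. These decoders examine all $n$ columns. Lattice methods need very few measurements, but require discrete amplitudes~\cite{gamarnik}. To our knowledge, no published scheme reaches $k+1$ efficiently for arbitrary real amplitudes.

In this paper, we keep the bins and the peeling decoder, but let many sketches share the same measurements. The strongest sketch is decoded first. Once its support is known, we project out only the columns in that support. Each nonzero entry then costs exactly one dimension, and the rest of the space occupied by the sketch is used again.

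The contributions are as follows. First, for signals of bounded dynamic range, $k+1$ measurements and $O(k^{1.19})$ operations suffice, with an explicit tolerance to noise. The design covers every number $m$ of measurements between $k+1$ and $2k$. Second, a design with random column gains attains $k+1$ in $O(k^4\log n)$ operations with no bound on the dynamic range. Third, we prove a lower bound on the SNR for all matrices and decoders. Unlike~\cite{chen}, both schemes operate at high SNR, which is quasi-polynomial in $n$ when $m=k+1$. The lower bound shows that a superpolynomial SNR is unavoidable.

Power shaping with successive projection is taken from~\cite{fletcher}. The bin design follows~\cite{pawar,bakshi,chen}. The elimination order is that of nested dissection and hierarchical solvers~\cite{george,ulv}.

\section{System Model}

We observe
\begin{equation}
y=Ax+z,
\end{equation}
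where $x\in\mathbb R^n$ has at most $k$ nonzero entries and $A\in\mathbb R^{m\times n}$ has columns of norm at most one. We assume $k<m\le\min\{2k,n\}$ and write $r=m-k$. As in~\cite{chen}, the signal is fixed and the matrix is random. In the achievability results, $z$ is any vector of bounded norm and may depend on $A$. If one of our constructions produces a column of norm larger than one, the matrix is replaced by zero and this counts as a failure.

Arithmetic is exact. Comparisons, rounding, square roots and look-ups in the stored description of $A$ each count as one operation. Let $\omega\in(2,3]$ be such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. One may take $\omega=2.372$~\cite{omega}. Inversion and triangular factorization then have the same cost~\cite{bunch}.

Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $X^+$ for the pseudoinverse, and $X_S$ for the columns of $X$ indexed by $S$. A Gaussian matrix has independent $N(0,1)$ entries. Put $P=n^4$. A matrix is \emph{regular} if it has full rank and $\|X\|,\|X^+\|\le P$. A parameter $\epsilon\in(0,1)$ is fixed throughout, and implied constants may depend on it.

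\section{Measurement Matrix Design}

To see the idea, split the indices at random into two groups and measure
\[
y=Z_1B_1x+\Gamma^{-1}Z_2B_2x .
\]
Here $B_j$ is a sparse-graph sketch of group $j$, $Z_j$ is Gaussian, and $\Gamma$ is large. Least squares gives $B_1x$ up to a small error, and peeling gives its support $S_1$. Projecting away the columns of $Z_1B_1$ in $S_1$ removes the first group exactly, although its values are still unknown. What remains is a Gaussian measurement of $B_2x$ in dimension $m-|S_1|$.

Each group can use up a constant fraction of the remaining dimensions, so about $\log k$ groups are enough. Dense projections would cost $k^\omega$ operations. We therefore process the early groups in small blocks, and merge blocks as their dimensions are used up.

\subsection{Inner sketch}

Let $\eta=\epsilon/3$, $a=\lceil2/\eta\rceil$, $d=4(a+1)$ and $c=192d$. A sketch of capacity $t$ has $d$ tables of $64t$ bins, with three rows per bin. It thus has $ct$ rows. Every index $i$ chooses an independent uniform bin in each table, and its column contains
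\[
g_i=(1,\ i/n,\ \phi_i)^{\top}
\]
in those bins. The $\phi_i$ are independent and uniform on $[0,1]$.

A \emph{terminal sketch} has two rows, and its $i$-th column is $(1,i/n)^\top$. It is meant for at most one nonzero entry.

\subsection{Layered matrix}

This design is for signals with $\delta\le|x_i|\le R\delta$ on the support, where $\delta$ and $R$ are known. We scale so that $\delta=1$. Let $\theta=1/(8c)$, and let $t_0\ge4c$ be a large integer constant. Define
\[
\mu_\ell=m(1-\theta)^{\ell-1},
\]
and let $L_0$ be the last $\ell$ with $\mu_\ell>\max\{r,t_0\}$. The number $\mu_\ell$ is the expected total dimension available to level $\ell$.

For $\ell\le L_0$, level $\ell$ has $N_\ell$ \emph{ordinary nodes}, where $N_\ell$ is the largest power of two not exceeding $\max\{1,\mu_\ell^2/m^{1+\eta}\}$. The ratio $N_\ell/N_{\ell+1}$ is one or two. Each node at level $\ell+1$ is the parent of that many consecutive nodes at level $\ell$. Put
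\[
h_\ell=\frac{\mu_\ell}{N_\ell},\quad t_\ell=\lceil2\theta h_\ell\rceil,\quad c_\ell=ct_\ell,\quad q_\ell=\lceil2h_\ell\rceil .
\]

If $r\ge t_0$, set $L=L_0$. If $r<t_0$, then $N_{L_0}=1$ for large $k$. In that case, attach a chain of $t_0^3$ \emph{terminal nodes} above level $L_0$ and set $L=L_0+t_0^3$. At terminal levels, $c_\ell=2$ and $q_\ell=q_{L_0}$.

Each index $i$ independently draws $\xi_i$ uniformly from $(r,m]$. If $\mu_{\ell+1}<\xi_i\le\mu_\ell$ for some $\ell\le L_0$, the index is assigned to a uniform node at level $\ell$. Otherwise it is assigned to a uniform terminal node. An ordinary node $v$ at level $\ell$ has an independent sketch $B_v$ of capacity $t_\ell$, and a terminal node has a terminal sketch. The columns of $B_v$ whose indices are not assigned to $v$ are set to zero.

Every node $v$ at level $\ell$, with parent $p$, has a state $w_v\in\mathbb R^{q_\ell}$ given by
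\begin{equation}\label{eq:state}
w_v=W_vw_p+\Gamma^{-\ell}\begin{bmatrix}B_vx\\0\end{bmatrix}.
\end{equation}
Here $W_v$ is a $q_\ell\times q_{\ell+1}$ Gaussian matrix, and the first term is absent at level $L$. We take $\Gamma=4n^{C_0+14}R$, with the constant $C_0$ of Lemma~\ref{lem:inner} below.

Only the leaves, at level 1, are measured. The $j$-th leaf has $\lfloor jm/N_1\rfloor-\lfloor(j-1)m/N_1\rfloor$ measurements, so there are $m$ in all. At leaf $v$ they are
\begin{equation}\label{eq:leaf}
y_v=Z_vw_v+z_v ,
\end{equation}
where $Z_v$ is Gaussian. All these Gaussian matrices are independent. Equations \eqref{eq:state} and \eqref{eq:leaf} define $A$.

\subsection{Random-gain matrix}

When the amplitudes are unrestricted, a decoding order cannot be fixed in advance. We use random gains to ensure that few entries have comparable received magnitudes. Let $m=k+1$ and
\[
b=\lceil2k^2/\epsilon\rceil,\quad M=\lceil10^5\log k\rceil,\quad \Lambda=\frac{240M^2\log n}{\epsilon}.
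\]
Divide the coordinates of $\mathbb R^{2b}$ into $b$ bins of size two. Each index $i$ chooses an independent uniform bin. Let $f_i\in\mathbb R^{2b}$ equal $(1,i/n)^\top$ in that bin and zero elsewhere. The $i$-th column of $A$ is
\begin{equation}
a_i=\frac{\gamma_i}{2P}\,\Phi f_i,\qquad \gamma_i=e^{-\Lambda E_i},
\end{equation}
where $\Phi$ is an $m\times2b$ Gaussian matrix and the $E_i$ are independent standard exponential variables.

\section{Recovery Algorithm Design}

The \emph{inner decoder} works in $\lfloor\log_2t\rfloor+1$ rounds. A bin with value $(u_1,u_2,u_3)$ reports the integer $i$ nearest to $nu_2/u_1$ if
\[
|u_1|\ge\tfrac12,\qquad i\in[n],\qquad |u_3-\phi_iu_1|\le n^{-4}.
\]
Each round tests all bins. For every reported index $i$, the decoder takes $u_1$ from the first bin that reported it and subtracts $u_1g_i$ from the $d$ bins of $i$. The output is the set of reported indices. A terminal sketch is tested once, without the third condition.

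\medskip\noindent\textbf{Algorithm 1 (layered matrix).}
For $\ell=1,\dots,L$, do the following at every node $v$ of level $\ell$.
\begin{enumerate}
\item At a leaf, take the pair $(Z_v,o_v)=(Z_v,y_v)$. Elsewhere, form $(Z_v,o_v)$ by stacking the pairs sent by the children, keeping only the first $q_\ell$ rows if there are more. Let $D_v$ be the number of rows.
\item Let $Z'_v$ be the first $c_\ell$ columns of $Z_v$. If $D_v<c_\ell$, set $S_v=\emptyset$. Otherwise, obtain $S_v$ by running the inner decoder on $\Gamma^\ell(Z'_v)^+o_v$.
\item Put $F_v=Z'_v(B_v)_{S_v}$. By a fixed rule, compute a matrix $T_v$ with $D_v-|S_v|$ rows such that $T_vF_v=0$ and $T_vZ_v$ has orthonormal rows. Send $(T_vZ_vW_v,\ T_vo_v)$ to the parent, if there is one.
\end{enumerate}
Then, for $\ell=L,\dots,1$, compute
\begin{equation}\label{eq:down}
\hat x_{S_v}=\Gamma^\ell F_v^+\,(o_v-Z_vW_v\hat w_p),
\end{equation}
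and obtain $\hat w_v$ from $\hat w_p$ and $\hat x_{S_v}$ by \eqref{eq:state}. The term containing $\hat w_p$ is absent at level $L$.

\medskip\noindent\textbf{Algorithm 2 (random-gain matrix).}
The input includes a bound $\nu\ge\|z\|$. Start with $(Z,o)=(\Phi,2Py)$, and let $D$ denote the current number of rows. While $\|o\|>2P\nu$ and $D\ge2$, do the following.
\begin{enumerate}
\item If $D\ge M$, let $s=4\lfloor D/M\rfloor$. Starting from $\hat v=0$, perform $\lceil16\log_2n\rceil$ steps of iterative hard thresholding~\cite{iht},
\[
\hat v\leftarrow H_s\bigl(\hat v+D^{-1}Z^\top(o-Z\hat v)\bigr),
\]
where $H_s$ keeps $s$ entries of largest magnitude. Select the bin $(\alpha,\beta)$ of $\hat v$ with the largest $|\alpha|$. Let $i$ be the index nearest to $n\beta/\alpha$.
\item If $D<M$, fit $o$ by least squares to the two columns of each bin. The fitted coefficients $(\alpha,\beta)$ give the index $i\in[n]$ nearest to $n\beta/\alpha$. The combination $(1,i/n)$ of the two columns spans a line. Select the bin and index whose line is closest to $o$. Bins with $\alpha=0$ are skipped.
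\item Record $i$. Project $Z$ and $o$ onto the orthogonal complement of $Zf_i$, using orthonormal coordinates, so that $D$ decreases by one. Delete the two columns of the selected bin.
\end{enumerate}
Finally, estimate the values by least squares on the recorded columns of $A$. Either algorithm declares failure if a step is undefined.

\section{Main Results and Proof}

\begin{theorem}\label{thm:layer}
For every $\epsilon\in(0,1)$, there are $C$ and $k_0$ such that the following holds for $k\ge k_0$. Let
\[
K=(nR)^{C\log(m/(m-k))}.
\]
Fix a $k$-sparse $x$ with $\delta\le|x_i|\le R\delta$ on its support. With probability at least $1-\epsilon$, for all $z$ with $\|z\|\le\delta/K$, Algorithm 1 returns $\supp(x)$ and an estimate with $\|\hat x-x\|\le K\|z\|$. The number of operations is
\[
O\Bigl(k^{1+\epsilon}\min\bigl\{k/(m-k),\sqrt k\bigr\}^{\omega-2}\Bigr).
\]
In particular, $m=k+1$ is achievable with $O(k^{1.19})$ operations.
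\end{theorem}

\begin{theorem}\label{thm:gain}
For every $\epsilon\in(0,1)$, there are $C$ and $k_0$ such that the following holds for $k\ge k_0$, $m=k+1$ and $K=n^{C\log^3k}$. Fix $\nu\ge0$ and a $k$-sparse $x$ with $|x_i|\ge K\nu$ on its support. With probability at least $1-\epsilon$, for all $z$ with $\|z\|\le\nu$, Algorithm 2 returns $\supp(x)$ and an estimate with $\|\hat x-x\|\le K\|z\|$. It uses $O(k^4\log n)$ operations. When $\nu=0$, the recovery is exact and there is no condition on the amplitudes.
\end{theorem}

\begin{theorem}\label{thm:conv}
Let $k$ and $\lambda=\log(n/k)$ exceed a sufficiently large absolute constant. Let $A$ be any random matrix with columns of norm at most one, and let $z\sim N(0,\sigma^2I)$ be independent of $A$. Suppose that a decoder finds the support with probability at least $1/2$ for every $k$-sparse $x$ whose nonzero magnitudes lie in $[\delta,k^3\delta]$. Then
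\[
1+\frac{2k^2\delta}{\sigma}\ge\Bigl(\frac nk\Bigr)^{\log(G/6)},\quad
G=\min\Bigl\{\frac{k}{m-k},\frac{\lambda}{\log\lambda}\Bigr\}.
\]
\end{theorem}

Suppose that $k^3\le R\le n^{O(1)}$ and $k\le n^{0.99}$. For $m=k+1$, Theorem~\ref{thm:layer} allows the measurements to be rounded to $O(\log n\log k)$ bits. Theorem~\ref{thm:conv} excludes a polynomial SNR whenever $m/k\to1$. It also shows that $\log K$ in Theorem~\ref{thm:layer} has the optimal order when $k/(m-k)$ tends to infinity no faster than a power of $\log n$. For $m=k+1$ and $k$ a power of $n$, a gap remains between the necessary SNR $n^{\Omega(\log\log n)}$ and the sufficient SNR $n^{O(\log n)}$.

We begin with two lemmas.

\begin{lemma}\label{lem:gauss}
A Gaussian matrix with at most $N$ rows and at most $N$ columns is regular except with probability $2N^2/P$.
\end{lemma}
\begin{proof}
Markov's inequality for the squared Frobenius norm bounds the probability of $\|X\|>P$ by $N^2/P^2$. For the pseudoinverse, it suffices to treat a square submatrix of maximal size. The distance of each column from the span of the others is distributed as $|N(0,1)|$. All these distances exceed $\sqrt N/P$ except with probability $N^{3/2}/P$. Their reciprocals are the row norms of the inverse, whose Frobenius norm is then at most $P$.
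\end{proof}

\begin{lemma}\label{lem:inner}
There is a constant $C_0$ with the following property. Let $B$ be a sketch of capacity $t\le n$, with $n$ large. Let $x$ have support $S$, with $|S|\le t$ and $|x_i|\ge1$ on $S$. Except with probability $O(t^{-a}+n^{-2})$:
\begin{enumerate}
\item[(i)] the inner decoder obtains $S$ from $Bx+\zeta$ for all $\zeta$ with $\|\zeta\|\le n^{-C_0}$;
\item[(ii)] $B_S$ has a left inverse of norm at most $n^{C_0}$.
\end{enumerate}
For a terminal sketch and $|S|\le1$, both statements always hold.
\end{lemma}
\begin{proof}
We first show that, in every subset of $S$, at least half of the members have a bin containing no other member. Suppose that this fails for a subset of size $s$. Then more than $ds/2$ of its edges enter shared bins. When its edges are revealed in order, at least $ds/4$ of them enter a bin that is already occupied. Each does so with conditional probability at most $s/(64t)$. A union bound gives a failure probability of at most
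\[
\sum_{s\le t}\Bigl(\frac{et}{s}\Bigr)^s2^{ds}\Bigl(\frac{s}{64t}\Bigr)^{ds/4}
\le\sum_{s\ge1}\Bigl(\frac e{16}\Bigr)^s\Bigl(\frac st\Bigr)^a=O(t^{-a}).
\]
Outside this event, ideal peeling removes at least half of the remaining entries in every round, and so finishes in the allotted rounds. Its schedule does not depend on the $\phi_i$.

We next bound error propagation along this schedule. Let $\Delta$ be the total $\ell_1$ error in all bins at the start of a round. Distinct entries are estimated from distinct bins, so their absolute errors sum to at most $\Delta$. Subtraction increases the total bin error to at most $(1+3d)\Delta$. For a suitable $C_0$, the total bin error and the total estimation error therefore never exceed
\[
(1+3d)^{1+\log_2t}\sqrt{ct}\,\|\zeta\|\le n^{C_0-4}\|\zeta\|.
\]
Ideal peeling is a linear left inverse of $B_S$, which proves (ii).

For (i), we must check that the tests follow the ideal schedule when every bin has $\ell_1$ error at most $n^{-4}$. An empty bin fails the first condition. A bin containing only $i$ satisfies $|nu_2/u_1-i|\le2n^{-3}$ and passes all three conditions. This also settles the terminal case.

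Now consider a bin with at least two remaining entries and exact value $(u_1^\circ,u_2^\circ,u_3^\circ)$. If it reports $i$, then $|u_1^\circ|\ge1/4$ and
\[
|nu_2^\circ/u_1^\circ-i|\le1,\qquad |u_3^\circ-\phi_iu_1^\circ|\le2n^{-4}.
\]
The first inequality leaves at most three candidates, which depend on neither the $\phi$'s nor $\zeta$. For each candidate $i$, the bin contains some $j\ne i$, and $\phi_j$ enters the second inequality with coefficient $x_j$. That inequality thus has probability at most $4n^{-4}$. A union bound over the $O(t\log2t)$ tests completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:layer}}

The definition of $N_\ell$ gives, at every ordinary level,
\begin{equation}\label{eq:hup}
\mu_\ell h_\ell\le2m^{1+\eta},\qquad h_\ell\le2m^\eta\min\{m/r,\sqrt m\}.
\end{equation}
The second bound follows from the first, since $\mu_\ell>r$ and $h_\ell\le\mu_\ell$. When $N_\ell\ge2$, we also have
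\begin{equation}\label{eq:hlow}
h_\ell\ge m^\eta,\qquad h_\ell^2\ge m^\eta\cdot m/N_\ell .
\end{equation}
When $N_\ell=1$, we have $h_\ell=\mu_\ell>t_0$. For large $k$, it follows that $c_\ell\le h_\ell/4+c\le h_\ell/2$. There are $O(m)$ nodes, and $L=O(\log(m/r))$.

Extend $\supp(x)$ to a fixed set $S^*$ of size exactly $k$. Let $k_v$ be the number of its elements assigned to $v$. Let $D_v^*$ be the number of measurements in the subtree of $v$, minus the number of elements of $S^*$ assigned to proper descendants of $v$.

\begin{lemma}\label{lem:load}
Except with probability $O(1/t_0)+o(1)$, every ordinary node satisfies
\[
h_\ell/2\le D_v^*\le2h_\ell,\qquad k_v\le t_\ell,
\]
every terminal node satisfies $k_v\le1$, and every $B_v$ has the properties in Lemma~\ref{lem:inner}. The implied constant does not depend on $t_0$.
\end{lemma}
\begin{proof}
The subtree of an ordinary node contains $m/N_\ell$ measurements, up to an error of one. The number of elements subtracted is binomial with mean $(m-\mu_\ell)/N_\ell$. Hence $D_v^*$ has mean within one of $h_\ell$ and variance at most $m/N_\ell$. If $N_\ell=1$, then $D_v^*-r$ is binomial with mean $\mu_\ell-r$, so the variance is at most $h_\ell$. Also, $k_v$ is binomial with mean at most $\theta h_\ell$.

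By Bernstein's inequality and \eqref{eq:hlow}, a node violates the stated bounds with probability $O(e^{-\kappa m^\eta})$ if $N_\ell\ge2$, and $O(e^{-\kappa\mu_\ell})$ if $N_\ell=1$. Here $\kappa>0$ is a constant. Since the $\mu_\ell$ form a geometric sequence and exceed $t_0$, these probabilities sum to $O(1/t_0)+o(1)$.

An index is assigned to the terminal chain with probability at most $t_0/k$. The expected number of pairs in $S^*$ that share a terminal node is therefore at most $t_0^2/t_0^3$.

Finally, apply Lemma~\ref{lem:inner} conditionally on the assignment. The terms $n^{-2}$ sum to $o(1)$. At nodes with $N_\ell\ge2$, we have $t_\ell^{-a}=O(m^{-2})$. At the other ordinary nodes, the terms $t_\ell^{-a}$ sum to $O(1/t_0)$.
\end{proof}

Choose $t_0$ and then $k_0$ so that this failure probability is below $\epsilon/2$. Condition on an assignment and on sketches for which the lemma holds. We analyze the run of Algorithm 1 in which each $S_v$ is set to the true support at $v$, and then show that the actual run coincides with it.

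\emph{Dimensions.} At a terminal node, $D_v^*$ equals $r$ plus the number of elements of $S^*$ assigned to $v$ or its ancestors. Thus $D_v^*\ge2$ whenever $S_v\neq\emptyset$. This is where the one extra measurement is used. Moreover, $D_v^*\le q_\ell$ at all nodes, because $D_v^*$ does not increase up the terminal chain. At a leaf $D_v=D_v^*$, and elsewhere
\[
D_v=\min\Bigl\{q_\ell,\sum_{u\text{ child of }v}(D_u-|S_u|)\Bigr\}.
\]
By induction, $D_v^*\le D_v\le q_\ell$. Hence $D_v\ge c_\ell$, except possibly at terminal nodes with empty support, where step 2 is correct by default.

\emph{Distribution of the matrices.} We claim that every $Z_v$ is Gaussian. Suppose that this holds at a node $u$. Almost surely, $Z_u$ has full row rank and $F_u$ has rank $|S_u|$, so $T_u$ exists. The matrix $T_uZ_u$ has orthonormal rows and is determined by the leaf matrices in the subtree of $u$ and by the $W$'s of proper descendants of $u$. Conditional on these, $T_uZ_uW_u$ is Gaussian. Different children have independent $W_u$, so the claim passes to the parent.

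By Lemma~\ref{lem:gauss}, all $Z_v$, $Z'_v$ and $W_v$ are regular except with probability $O(m^3/P)=o(1)$. Assume this event, which does not depend on $z$. Since $T_v=(T_vZ_v)Z_v^+$, we obtain
\begin{equation}\label{eq:norms}
\|T_v\|\le P,\qquad \|F_v^+\|\le Pn^{C_0}.
\end{equation}

\emph{Support recovery.} We have $\|B_vx\|\le\sqrt{3d}\,kR\le n^2R$. Since $\Gamma\ge2P$, induction from the top in \eqref{eq:state} gives
\begin{equation}\label{eq:wnorm}
\|w_v\|\le2n^2R\,\Gamma^{-\ell}.
\end{equation}
The same calculation for a coordinate vector bounds each column norm of $A$ by $2\sqrt m\,Pn^2/\Gamma\le1$.

Because $T_vF_v=0$, step 3 removes the second term of \eqref{eq:state} exactly. Consequently,
\[
o_v=Z_vw_v+\zeta_v ,
\]
where $\zeta_v=z_v$ at a leaf. Elsewhere, $\zeta_v$ is obtained by stacking and truncating the children's vectors $T_u\zeta_u$. By \eqref{eq:norms}, the concatenation of all $\zeta_v$ at level $\ell$ has norm at most $P^{\ell-1}\|z\|$. The input of the inner decoder differs from $B_vx$ by
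\[
\Gamma^\ell(Z'_v)^+(Z_vW_vw_p+\zeta_v).
\]
By \eqref{eq:wnorm}, this vector has norm at most
\[
\frac{2P^3n^2R}{\Gamma}+(P\Gamma)^\ell\|z\|=\tfrac12n^{-C_0}+(P\Gamma)^\ell\|z\|.
\]
Choose $C$ so that $K\ge(P\Gamma)^{L+1}$. The norm is then at most $n^{-C_0}$. Lemma~\ref{lem:inner} and induction on $\ell$ show that the actual run finds every $S_v$ correctly.

\emph{Value recovery.} Let
\[
\Delta_v=\max\bigl\{\|\hat w_v-w_v\|,\ \Gamma^{-\ell}\|\hat x_{S_v}-x_{S_v}\|\bigr\},
\]
with $\Delta_p=0$ above level $L$. Equations \eqref{eq:down} and \eqref{eq:norms} give
\[
\Gamma^{-\ell}\|\hat x_{S_v}-x_{S_v}\|\le Pn^{C_0}\bigl(P^2\Delta_p+P^L\|z\|\bigr).
\]
Using \eqref{eq:state} and $\|(B_v)_{S_v}\|\le n$, we get $\Delta_v\le\frac\Gamma2(\Delta_p+P^L\|z\|)$. Thus $\Delta_v\le\Gamma^{L-\ell+1}P^L\|z\|$. At most $k$ nodes have nonempty support, so
\[
\|\hat x-x\|\le k\,\Gamma^{L+1}P^L\|z\|\le K\|z\|.
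\]

\emph{Complexity.} To compute $T_v$, find a matrix $Q$ whose rows form a basis of the left null space of $F_v$. Then multiply $Q$ by the inverse Cholesky factor of $QZ_vZ_v^\top Q^\top$. This and all other work at an ordinary node take $O(h_\ell^\omega)$ operations. Terminal nodes take $O(1)$ operations. By \eqref{eq:hup}, the total is of order
\[
\sum_{\ell\le L_0}\mu_\ell h_\ell\cdot h_\ell^{\omega-2}
=O\bigl(L\,m^{1+2\eta}\min\{m/r,\sqrt m\}^{\omega-2}\bigr).
\]
Since $L=O(\log k)$ and $\eta=\epsilon/3$, this is the stated bound. The exponent $1.19$ follows by taking $\omega=2.372$ and $\epsilon\le0.004$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gain}}

Let $S=\supp(x)$ and $u_i=\gamma_ix_i$. Order $S$ as $i_1,i_2,\dots$ by decreasing $|u_i|$, and put $U_j=|u_{i_j}|$. We show that step $j$ records $i_j$. At that step, $D=k+2-j\ge2$. Define the window
\[
\mathcal W_j=\{i\in S:\ n^{-20}U_j\le|u_i|\le U_j\}.
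\]

\begin{lemma}\label{lem:window}
Except with probability $\epsilon/2$, every step satisfies $|\mathcal W_j|\le1+\lfloor D/M\rfloor$.
\end{lemma}
\begin{proof}
Condition on the first $j$ indices and their gains. The remaining gains are independent, each conditioned on $|u_i|<U_j$. By the memoryless property, $\log|u_i|$ is distributed as
\[
\min\{\log|x_i|,\log U_j\}-\Lambda E
\]
with $E$ standard exponential. Whatever its amplitude, each remaining index therefore lies in $\mathcal W_j$ with probability at most
\[
\rho=\frac{20\log n}{\Lambda}=\frac{\epsilon}{12M^2}.
\]
Fewer than $D$ indices remain. Let $l=1+\lfloor D/M\rfloor$. The probability that $l$ or more of them lie in the window is at most $\binom Dl\rho^l\le(eM\rho)^l$. Each value of $l$ occurs in at most $M$ steps. The sum over all steps is thus at most $2eM^2\rho<\epsilon/2$.
\end{proof}

The indices in $S$ occupy distinct bins except with probability $\epsilon/4$. Except with probability $1/k$, all their gains are at least $k^{-2\Lambda}$. For each pair of indices, $\log|u_i/u_{i'}|$ has density at most one. Hence $U_{j+1}\le e^{-n^{-3}}U_j$ for all $j$, except with probability $1/n$. Condition on bins and gains that satisfy these properties and Lemma~\ref{lem:window}.

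Consider the run that records the indices in the correct order. Before step $j$, its projection depends only on the columns of $\Phi$ in the deleted bins. The current matrix $Z$ is therefore Gaussian. For large $k$ we have $2b\le k^3$, and the following statements hold simultaneously with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] $\|\Phi\|\le P$, and the matrix with columns $\Phi f_i$, $i\in S$, has a left inverse of norm at most $P$. At step $j$, the two columns of $Z$ in the bin of $i_j$ form a regular matrix.
\item[(b)] At step $j$, every line associated with another remaining bin and an index in $[n]$ makes an angle of at least $n^{-8}$ with $Zf_{i_j}$.
\item[(c)] Whenever $D\ge M$, we have $\|D^{-1}Z_Q^\top Z_Q-I\|\le1/4$ for all column sets $Q$ with $|Q|\le3s$.
\end{enumerate}
Statement (a) follows from Markov's inequality and Lemma~\ref{lem:gauss}. For (b), each such line is uniform and independent of $Zf_{i_j}$. In dimension at least two, it violates the bound with probability at most $n^{-8}$, and there are at most $n^5$ lines over all steps.

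For (c), recall that the singular values of a $D\times p$ Gaussian matrix lie within $\sqrt p+t$ of $\sqrt D$, except with probability $2e^{-t^2/2}$~\cite{ds}. Apply this with $p=3s\le D/400$ and $t=\sqrt D/20$. A step then violates (c) with probability at most $2k^{36D/M}e^{-D/800}\le k^{-2}$.

By (a), the columns of $A$ have norm at most one. Choose $C$ so that $K\ge2Pn^{20}k^{2\Lambda}$, which is possible because $\Lambda=O(\log n\log^2k)$. Then $2P\nu\le n^{-20}U_j$. At step $j$, we can write
\[
o=Zv+\zeta,\qquad v=\sum_{i\in\mathcal W_j}u_if_i,
\]
where $\|\zeta\|\le(2kP+1)n^{-20}U_j\le n^{-14}U_j$.

Suppose first that $D\ge M$, so that $v$ is $s$-sparse. We use the standard analysis of hard thresholding. Let $\hat v'=H_s(g)$ be the iterate that follows $\hat v$, and let $Q$ be the union of the supports of $v$, $\hat v$ and $\hat v'$. Since $\hat v'$ is a best $s$-sparse approximation to $g$, statement (c) gives
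\[
\|\hat v'-v\|\le2\|(g-v)_Q\|\le\tfrac12\|\hat v-v\|+3\|\zeta\|.
\]
The final error is thus at most $n^{-13}U_j$. This is less than half the gap between $U_j$ and any other remaining magnitude. The algorithm therefore selects the bin of $i_j$, and rounding gives the correct index.

Suppose next that $D<M$, so that $\mathcal W_j=\{i_j\}$. By (a), the coefficients fitted in the correct bin have error at most $n^{-10}U_j$, and again give the correct index. The angle between $o$ and $Zf_{i_j}$ is at most $4n^{-10}$. By (b), this line is the closest candidate.

In both cases, $\|o\|\ge U_j/(2P)>2P\nu$, so the algorithm does not stop early. Once all of $S$ has been recorded, only projected noise remains, and it stops. By (a), the final least-squares error is at most $2P^2k^{2\Lambda}\|z\|\le K\|z\|$. The total failure probability is at most $3\epsilon/4+o(1)$.

Each projection is one Householder reflection and costs $O(kb)$ operations, as does each thresholding iteration. The total is $O(k^2b\log n)=O(k^4\log n)$. \hfill$\square$

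\subsection{Proof of Theorem~\ref{thm:conv}}

We combine a volume bound with differentiation in the noise level, a device familiar from~\cite{gsv}.

Scale so that $\delta=k^{-2}$. Choose a uniform $k$-subset $S$ and let $x_S\sim N(0,I)$. The amplitudes lie in the allowed range with probability $1-O(1/k)$. We may therefore fix a matrix and a deterministic decoder whose average success probability is at least $1/3$. For $u\ge0$, define
\begin{align*}
\Sigma_S(u)&=\sigma^2e^{2u}I+A_SA_S^\top,\\
\rho_S(u)&=\tr\bigl(A_S^\top\Sigma_S(u)^{-1}A_S\bigr),\\
\Psi_S(u)&=\tfrac12\log\bigl(\det\Sigma_S(u)/\det\Sigma_S(0)\bigr).
\end{align*}
The derivative $\Psi_S'=m-\rho_S$ is nondecreasing and at most $m$. Call $S$ \emph{bad} if some integer $u\in[0,\lambda^2]$ satisfies
\begin{equation}\label{eq:bad}
\Psi_S(u)<(k-\rho_S(u))\lambda-2k\log\lambda .
\end{equation}
We show that not every $S$ is bad.

For each bad $S$, fix such a $u$, and choose $T\subseteq S$ to maximize $\log\det\Sigma_T(u)-|T|\log(1+\lambda)$. Adding or removing one element cannot increase this quantity. Hence $a_i^\top\Sigma_T(u)^{-1}a_i$ is at most $\lambda$ for $i\in S\setminus T$, and at least $\lambda/(1+\lambda)$ for $i\in T$. Summing the latter bounds gives
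\begin{equation}\label{eq:T}
|T|\le(1+1/\lambda)\rho_T(u)\le\rho_S(u)+k/\lambda .
\end{equation}
The former bounds show that, given $S$, the mean of $y^\top\Sigma_T(u)^{-1}y$ is at most $m+k\lambda\le2m\lambda$. With probability at least $9/10$, the observation thus lies in
\[
\mathcal E_{T,u}=\{y:\ y^\top\Sigma_T(u)^{-1}y\le20m\lambda\}.
\]

This ellipsoid has volume at most $(40\pi e\lambda)^{m/2}\det\Sigma_S(u)^{1/2}$. The density of $y$ given $S$ is at most $(2\pi)^{-m/2}\det\Sigma_S(0)^{-1/2}$. Let $\beta_S$ be the fraction of the ellipsoid's volume on which the decoder outputs $S$. By \eqref{eq:bad} and \eqref{eq:T}, the conditional probability of success inside the ellipsoid is at most
\[
(20e\lambda)^ke^{\Psi_S(u)}\beta_S\le(20e^2/\lambda)^k\,e^{(k-|T|)\lambda}\beta_S .
\]
The $\beta_S$ sum to at most one over all supports with the same pair $(T,u)$. Also, $\binom nt\le\binom nk2^ke^{-(k-t)\lambda}$ for $t\le k$. Bad supports therefore contribute at most
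\[
\tfrac1{10}+(\lambda^2+1)(k+1)(40e^2/\lambda)^k<\tfrac13
\]
to the success probability. So some $S$ is not bad.

For this $S$ and every real $u\in[0,\lfloor\lambda^2\rfloor]$, comparison with $\lceil u\rceil$ gives
\[
\Psi_S'(u)\le r+\frac{\Psi_S(u)+m+2k\log\lambda}{\lambda}.
\]
Since $\Psi_S(0)=0$, Gr\"onwall's inequality yields
\[
\Psi_S'(u)\le\Bigl(r+\frac{3k\log\lambda}{\lambda}\Bigr)e^{u/\lambda}\le\frac{4k}{G}\,e^{u/\lambda}.
\]
At $u_0=\log(1+2/\sigma)$, the bound on the column norms gives $\rho_S(u_0)\le k/4$, so $\Psi_S'(u_0)\ge3k/4$. If $u_0\le\lfloor\lambda^2\rfloor$, it follows that $u_0\ge\lambda\log(G/6)$. If $u_0>\lfloor\lambda^2\rfloor$, the same inequality holds because $G\le\lambda$. Undoing the scaling proves the theorem. \hfill$\square$

\end{document}
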